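# A note on the exact minimax Kullback–Leibler discrepancy in Poisson regression near zero

Claude

*Autonomous unpublished manuscript*

**Keywords:** Kullback–Leibler discrepancy; Poisson regression; Kernel estimator; Exact minimax constant; Thresholding

**Abstract.** The exact asymptotic minimax value of the Kullback–Leibler discrepancy used by Hannig and Lee is found, in mean and in probability, for periodic Poisson regression functions from a known Hölder class with exponent $s\le1$ and lower bound $\varepsilon_n=o(n^{-s/(s+1)})$. It depends on $\varepsilon_n$ through an iterated logarithm and is attained by thresholding with a logarithmic kernel. Ordinary estimators with symmetric unimodal kernels pay a power of a single logarithm, however the bandwidth is selected.

## 1. Introduction

Hannig and Lee (2006) and Szkutnik and Grzyb (2012) have considered the smoothing of independent counts $y_j\sim\mathcal P(f_j)$, $j=0,\dots,n-1$, where $f_j=f(j/n)$ and the domain $[0,1)$ of $f$ is regarded as a circle. Accordingly, indices are taken modulo $n$, and distances between indices or points are circular. Their estimator is

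$$\hat f_j=\sum_m w_my_{j+m},\qquad w_m=\frac{K(|m|/(nh))}{\sum_iK(|i|/(nh))},\tag{1}$$

with a symmetric unimodal kernel $K\ge0$. Its loss is the Kullback–Leibler (KL) discrepancy

$$\Delta_{KL}(\hat f,f)=\frac1n\sum_j\phi(\hat f_j,f_j),\qquad \phi(u,v)=v-u+u\log\frac uv,$$

where $\phi(0,v)=v$ and $\phi(u,0)=\infty$ for $u>0$. Both papers concern consistent estimation of this loss, with a view to selecting $h$. For related loss estimators see Deledalle (2017).

In that theory $f$ is Lipschitz and bounded away from zero, and $\min f$ is a factor in the key inequality (5) of Szkutnik and Grzyb (2012). We ask how the attainable discrepancy really depends on this lower bound. The question is peculiar to the order of the arguments in $\Delta_{KL}$. With the opposite order, an estimator can protect itself by staying away from zero. Here it must be nearly zero wherever $f$ might be.

Fix $0<s\le1$ and $L>0$, and define

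$$\mathcal F(\varepsilon)=\{f:\ f\ge\varepsilon,\ |f(x)-f(x')|\le L|x-x'|^s\},\qquad R_n=\inf_{\check f}\sup_{f\in\mathcal F(\varepsilon_n)}E\Delta_{KL}(\check f,f),$$

with the infimum over all non-negative estimators. With $\rho_n=(Ln^{-s})^{1/(s+1)}$, we assume throughout that

$$0\le\varepsilon_n=o(\rho_n),\tag{2}$$

and we put $\Lambda_n=\log(\rho_n/\varepsilon_n)$ and $\ell_n=\log\Lambda_n$. Both are infinite if $\varepsilon_n=0$.

In the Lipschitz case $s=1$, the answer is

$$R_n\sim\sqrt{\frac{L\log\log(\rho_n/\varepsilon_n)}{n}},\qquad\text{provided that }\ell_n=o(n).$$

If $\Lambda_n=o(n)$, the best order achieved by (1) is $\sqrt{\log(\rho_n/\varepsilon_n)/n}$, even when $K$ and $h$ are chosen with knowledge of both the data and $f$. For $\varepsilon_n=0$ one has $R_n\to1/e$, while the minimax discrepancy in probability is asymptotic to $\sqrt{L\log n/(2n)}$.

The closest earlier results known to us concern other losses. Birgé (1986) showed that Hellinger rates in density estimation change when the lower bound is dropped. Patschkowski and Rohde (2016), for densities, and Ray and Schmidt-Hieber (2016), for a white noise version of the Poisson model, obtained the pointwise rate $\max\{n^{-s/(s+1)},(f(x)/n)^{s/(2s+1)}\}$ up to logarithmic factors. This identifies the scale $\rho_n$. The uniform bound in the latter paper also suggests the order, though not the constant, of our upper bound in probability for $\varepsilon_n=0$. These results do not determine $R_n$, which is governed by rare positive estimates at points where $f$ is tiny. Our use of a kernel derived from an extremal function, and of a prior with many independent blocks, follows the work on exact sup-norm constants by Korostelev (1993) and Korostelev and Nussbaum (1999).

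In the next section we prove the above statements, for every $s\le1$, and show that the discrepancy of the minimax estimator can itself be estimated in a simple way.

## 2. Results

The idea is to estimate $f_j$ by zero unless a test rejects the hypothesis $f_j\le\rho_n$. The loss is then essentially the mass of $f$ that has been discarded. The kernel of the test turns out to be positive definite, and this implies that asymptotically no function loses more mass than a constant.

Below, $n$ is sufficiently large and is often omitted as a subscript. Positive constants $c,C$ do not depend on $n$, $f$ or the estimator. An arc is a set of consecutive indices. We shall use the elementary inequalities

$$tu-(e^t-1)v\le\phi(u,v)\le(u-v)^2/v,\qquad t\in\mathbb R,\tag{3}$$

with $v>0$ on the right. Define

$$\Phi(t)=\int_{-1/2}^{1/2}\phi\big(t,\min\{t,L|x|^s\}\big)\,dx,\qquad r_n(a)=\Phi^{-1}(a/n),\qquad r_n(\infty)=\infty.$$

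The integrand has derivative $\log_+(t/(L|x|^s))$ in $t$, so $\Phi$ is convex and increases strictly from $0$ to $\infty$. For $t\le L2^{-s}$, integration gives $n\Phi(t)=\frac{2s^2}{s+1}(t/\rho)^{1+1/s}$. Hence

$$r_n(a)=\rho_n\Big(\frac{(s+1)a}{2s^2}\Big)^{s/(s+1)}\qquad\text{if }a=o(n).\tag{4}$$

Let $\psi(t)=te^{-t}$ for $0\le t\le1$ and $\psi(t)=1/e$ for $1\le t\le\infty$. This function is concave and non-decreasing.

The estimator depends on a number $a>0$. For $\lambda>\rho$, put

$$g_m=\min\{\lambda,\rho+L(|m|/n)^s\},\qquad \kappa_m=\log\frac{\lambda}{g_m},\qquad J(\lambda)=\sum_m\phi(\lambda,g_m)=\sum_m(\lambda\kappa_m-\lambda+g_m).$$

The function $J$ increases continuously from $0$ to $\infty$, and we fix $\lambda$ by

$$J(\lambda)=a+\sqrt a.\tag{5}$$

With $k=\lfloor1/\rho\rfloor$ and $v_m=\kappa_m/\sum_i\kappa_i$, let

$$\tilde f_j=\frac1{2k+1}\sum_{|m|\le k}y_{j+m},\qquad T_j=\sum_mv_my_{j+m},\qquad A_j=\{y_j>0\}\cup\{T_j\ge\lambda\},$$

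and define

$$f_j^*=\tilde f_jI_{A_j},\tag{6}$$

where $I_A$ is the indicator of $A$. We also allow $\lambda=\infty$, which means that $A_j=\{y_j>0\}$.

The first lemma bounds the discarded mass. Its proof combines the decomposition behind Pólya's (1949) criterion with a positivity argument of the kind used by Delsarte (1973) for codes.

**Lemma 1.** *Let $f_j\ge0$ be arbitrary and let $u_j=\sum_mv_mf_{j+m}$. Then, for every $t>0$,*

$$\frac1n\sum_jf_jI_{\{u_j\le t\}}\le t.$$

**Proof.** The function $x\mapsto\log_+\{\lambda/(\rho+L(x/n)^s)\}$ is non-negative, non-increasing and convex on $[0,\infty)$. Therefore

$$\kappa_m=c_0+\sum_{1\le q\le n/2}c_q(q-|m|)_+,\qquad\text{with all }c_q\ge0.$$

For $q\le n/2$, the number of arcs $S$ of $q$ points that contain both $i$ and $j$ is $(q-|i-j|)_+$. For any real vector $z$ with average $\bar z$, the Cauchy–Schwarz inequality thus gives

$$\sum_{i,j}(q-|i-j|)_+z_iz_j=\sum_S\Big(\sum_{i\in S}z_i\Big)^2\ge nq^2\bar z^2=n\bar z^2\sum_m(q-|m|)_+.$$

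For the constant kernel the corresponding relation is an equality. Consequently, $n^{-1}\sum_{i,j}v_{i-j}z_iz_j\ge\bar z^2$. Taking $z_j=f_jI_{\{u_j\le t\}}$ and using $0\le z_i\le f_i$, one obtains $\bar z^2\le n^{-1}\sum_jz_ju_j\le t\bar z$. $\square$

**Lemma 2.** *If $t=t_n$ is bounded and $t/\rho\to\infty$, then $J(t)\sim n\Phi(t)\asymp(t/\rho)^{1+1/s}$. If $a\to\infty$ and $a\le n\Phi(1)$, then*

$$\lambda\sim r_n(a)\asymp\rho a^{s/(s+1)}\qquad\text{and}\qquad v_0=o(\lambda).$$

**Proof.** Put $N=n(t/L)^{1/s}$ and $\chi(x)=\phi(1,\min\{1,x\})$. Then $tN=(t/\rho)^{1+1/s}$, $N\to\infty$, and $n/N$ is bounded away from zero. With $[\cdot]$ denoting the nearest integer,

$$n\Phi(t)=2tN\int_0^{n/(2N)}\chi(x^s)\,dx,\qquad J(t)=2tN\int_0^{n/(2N)}\chi\Big(\frac\rho t+\Big(\frac{[Nx]}N\Big)^s\Big)dx.$$

The first integrand is integrable on $(0,\infty)$ and positive on $(0,1)$, so $n\Phi(t)\asymp tN$. The second converges to it pointwise. It is also dominated by it, because $\chi$ is non-increasing and $N^{-s}=\rho^{s+1}/t\le\rho/t$. This proves the first assertion.

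Now $r=r_n(a)\le1$, and $r/\rho\to\infty$ by the formula preceding (4). The first assertion therefore applies to $\theta r$ for every fixed $\theta>0$, and for $\theta=1$ it gives the order of $r$. By convexity, $n\Phi(\theta r)\le\theta a$ for $\theta<1$ and $n\Phi(\theta r)\ge\theta a$ for $\theta>1$. Hence (5) implies $\lambda\sim r$. Finally, $\lambda\sum_m\kappa_m\ge J(\lambda)\ge a$, so that $v_0\le\lambda\log(\lambda/\rho)/a=o(\lambda)$. $\square$

Write $\Delta_{KL}(f^*,f)=D+U+V$, where, with $A_j'$ the complement of $A_j$,

$$D=\frac1n\sum_jf_jI_{A_j'},\qquad V=\frac1n\sum_{j:f_j\le\rho}\phi(\tilde f_j,f_j)I_{\{y_j=0,\,T_j\ge\lambda\}},$$

$$U=\frac1n\sum_{j:f_j>\rho}\phi(\tilde f_j,f_j)I_{A_j}+\frac1n\sum_{j:f_j\le\rho}\phi(\tilde f_j,f_j)I_{\{y_j>0\}}.$$

Here $\infty\cdot0=0$, and $V=0$ if $\lambda=\infty$.

**Lemma 3.** *Let $a\to\infty$, $a\le n\Phi(1)$, and fix $\eta>0$. Uniformly in $f\in\mathcal F(\varepsilon_n)$:*

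*(i) $ED\le(1+\eta+o(1))\psi(\lambda)$ and $P(D>(1+2\eta)\lambda)\to0$;*

*(ii) $EU\le3\rho$, and this also holds for $\lambda=\infty$;*

*(iii) if $a=\ell_n$, then $EV=o(\rho)$;*

*(iv) if $a=(s+1)^{-1}\log n$, then $P(V>0)\to0$.*

**Proof.** (i) Let $t=(1+\eta)\lambda$ and $u_j=ET_j$. Split $D=D_1+D_2$ according as $u_j\le t$ or $u_j>t$. Lemma 1 gives $D_1\le t$. Since $f_jP(A_j')\le f_je^{-f_j}\le\psi(f_j)$, Jensen's inequality and Lemma 1 also give

$$ED_1\le\psi(t)\le(1+\eta)\psi(\lambda).$$

If $v_m>0$, then $|f_{j+m}-f_j|\le\lambda$. Thus $u_j>t$ implies $f_j\le u_j+\lambda\le2u_j$. As $\operatorname{Var}T_j\le v_0u_j$, Chebyshev's inequality yields, for such $j$,

$$f_jP(T_j<\lambda)\le\frac{2v_0u_j^2}{(u_j-\lambda)^2}\le2v_0(1+1/\eta)^2=o(\lambda).$$

So $ED_2=o(\lambda)$. Both claims follow, because $\lambda$ is bounded and hence $\psi(\lambda)\asymp\lambda$.

(ii) One has $L(k/n)^s\le\rho$ and $1/(2k+1)\le\rho$, whence

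$$E(\tilde f_j-f_j)^2\le\rho f_j+2\rho^2.\tag{7}$$

By (3), each term with $f_j>\rho$ has expectation at most $3\rho$. Terms with $f_j=0$ vanish almost surely. For $0<f_j\le\rho$, use $I_{\{y_j>0\}}\le y_j$ and the Poisson identity $E\{y_jH(y_j)\}=f_jEH(y_j+1)$. They bound the expectation by

$$\frac{E\{y_j(\tilde f_j-f_j)^2\}}{f_j}=E\Big(\tilde f_j+\frac1{2k+1}-f_j\Big)^2\le8\rho^2\le3\rho.$$

(iii) We first derive a bound that will also serve for (iv). Let $S$ be a non-empty set of indices with $f_j\le\rho$, contained in an arc of $p$ points. Let $d(i)$ be the distance from $i$ to $S$, and put

$$\xi_S=\exp\Big(\sum_i\kappa_{d(i)}y_i-\lambda\sum_m\kappa_m\Big).$$

If $T_j\ge\lambda$ for some $j\in S$, then $\xi_S\ge1$. Whenever $\kappa_{d(i)}>0$, the Hölder condition gives $f_i\le g_{d(i)}$. Hence $f_i(e^{\kappa_{d(i)}}-1)\le\lambda-g_{d(i)}$ for all $i$. Outside the smallest sub-arc containing $S$, the function $d(i)$ takes each positive value no more often than $|m|$ does. Therefore

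$$E\xi_S\le\exp\Big((p-1)\lambda+\sum_m(\lambda-g_m-\lambda\kappa_m)\Big)=e^{(p-1)\lambda-a-\sqrt a}.\tag{8}$$

Take $S=\{j\}$ and $p=1$. Under the probability with density $\xi_S/E\xi_S$, the counts $y_{j+m}$ are independent Poisson variables with means $f_{j+m}e^{\kappa_m}$. For $|m|\le k$ these means do not exceed $\lambda$, so the first two moments of $\tilde f_j$ are at most $\lambda$ and $2\lambda^2$. Moreover, $\varepsilon>0$ in the present case, and

$$\phi(u,f_j)\le\rho+u^2/\lambda+u\log(\lambda/\varepsilon).$$

It follows that

$$EV\le e^{-a-\sqrt a}\lambda\{3+\log(\lambda/\varepsilon)\}.$$

Since $\log(\lambda/\varepsilon)=e^a+\log(\lambda/\rho)$ and $\lambda/\rho=O(a)$, this is $O(\rho ae^{-\sqrt a})=o(\rho)$.

(iv) Now $\lambda\to0$. Cover the grid with at most $n\lambda+1$ arcs of $p=\lceil1/\lambda\rceil$ points. In each arc, apply (8) to the set of all $j$ with $f_j\le\rho$, if there are any. As $n\rho\asymp e^a$, one obtains

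$$P(V>0)\le(n\lambda+1)e^{1-a-\sqrt a}=O(ae^{-\sqrt a}).\qquad\square$$

For the lower bounds, a constant function is compared with functions that dip to $\varepsilon$ on short arcs.

**Lemma 4.** *Let $a\to\infty$ and $a\le\min\{\ell_n,n\Phi(1)\}$. Fix $0<\theta<1$ and put $\mu=\theta r_n(a)$. Then $R_n\ge(1-o(1))\psi(\mu)$. If, in addition, $a\le(s+1)^{-1}\log n$, then*

$$\inf_{\check f}\sup_{f\in\mathcal F(\varepsilon_n)}P\big(\Delta_{KL}(\check f,f)>\theta\mu\big)\to1.$$

**Proof.** Fix $\gamma\in(\theta,1)$ and $\eta\in(0,1/2)$. One has $\mu<1$, $\mu/\rho\to\infty$ and $n\Phi(\mu)\le\theta a$. With $N=n(\mu/L)^{1/s}$, Lemma 2 gives $\mu N\le Ca$. For an arc $S$ of $p$ points, define

$$f^S(x)=\min\{\mu,\ \varepsilon+L\operatorname{dist}(x,S/n)^s\}.$$

This function belongs to $\mathcal F(\varepsilon)$ and equals $\mu$ at indices whose distance from $S$ is at least $N$. Its likelihood ratio with respect to the constant function $\mu$ is

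$$\Gamma_S=\prod_i(f_i^S/\mu)^{y_i}e^{\mu-f_i^S},\qquad 0^0=1.$$

Under the law $P_\mu$ corresponding to that constant, all counts in $S$ vanish with probability $e^{-p\mu}$. The factors with $i\in S$ are then at least one. Minus the logarithm of the remaining product is independent of this event. Comparison of monotone sums with integrals bounds its mean and its variance, respectively:

$$\sum_{i\notin S}\phi(\mu,f_i^S)\le n\Phi(\mu)\le\theta a,\qquad \mu\sum_{i\notin S}\log^2\frac\mu{f_i^S}\le2\mu Ns^2\int_0^1\log^2x\,dx\le Ca.$$

By Chebyshev's inequality,

$$P_\mu(\Gamma_S\ge e^{-\gamma a})\ge e^{-p\mu}(1-C/a).\tag{9}$$

Next, (3) with $t=e^a\le\Lambda$ gives $\phi(u,\varepsilon)\ge e^au-\rho$. Together with the monotonicity of $\phi(\cdot,\mu)$ on $[0,\mu]$, this shows that

$$\phi(u,\varepsilon)\ge\tfrac12\eta\mu e^a\quad\text{if }u\ge\eta\mu,\qquad\qquad\phi(u,\mu)\ge\mu\phi(\eta,1)\quad\text{if }u<\eta\mu.\tag{10}$$

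Note that $\phi(\eta,1)\to1$ as $\eta\to0$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $a>\log^2n$.* We may assume that the maximal risk of $\check f$ is at most one. For $S=\{j\}$, (10) then gives $P_{f^S}(\check f_j\ge\eta\mu)\le2ne^{-a}/(\eta\mu)$. Since $\mu\ge\rho$,

$$P_\mu(\check f_j\ge\eta\mu,\ \Gamma_S\ge e^{-\gamma a})\le\frac{2n}{\eta\mu}e^{-(1-\gamma)a}\to0.$$

By (9), $P_\mu(\check f_j<\eta\mu)\ge e^{-\mu}-o(1)$, uniformly in $j$ and $\check f$. By (10), the risk at the constant $\mu$ is at least $(1-o(1))\phi(\eta,1)\psi(\mu)$. As $\eta$ is arbitrary, the first assertion follows.

*Case 2: $a\le\log^2n$.* Here $a\mu\to0$. Put $p=\lceil1/(a\mu)\rceil$ and $q=\lceil a^3\rceil$. Then

$$p\mu\to0,\qquad qp\sim a^2/\mu=o(n),\qquad N=o(qp).$$

A *block* is an arc made of $q$ adjacent *cells* of $p$ points each, with a margin of $\lceil N\rceil$ points at either end. Place as many disjoint blocks on the circle as possible. Their cells cover $n-o(n)$ points.

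Define a prior as follows. Independently of the others, each block is left flat with probability $1-1/a$. Otherwise one of its cells is chosen uniformly at random. Let $f$ be the minimum of $\mu$ and of the functions $f^S$ over the chosen cells $S$. Then $f\in\mathcal F(\varepsilon)$. Each choice affects only the counts in its own block, so the choices remain independent given the data $y$. In the rest of the proof, $P$ and $E$ refer to the joint law of $f$ and $y$.

For a cell $S$, let $\pi$ be the posterior probability that its block is flat. By Bayes' formula, the posterior probability that $S$ was chosen is at least $\pi\Gamma_S/(aq)$. Call $S$ *ambiguous* if $\pi\ge1/2$ and $\Gamma_S\ge e^{-\gamma a}$. For an ambiguous cell, that probability is at least

$$\tau=\frac{e^{-\gamma a}}{2aq},\qquad\text{and}\qquad\tau e^a\to\infty.$$

Let $G$ be the union of the ambiguous cells, and $G_0$ its part lying in flat blocks. Since $E(1-\pi)=1/a$, one has $P(\pi<1/2)\le2/a$. By (9), a given cell lies in $G_0$ with probability at least

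$$(1-1/a)e^{-p\mu}(1-C/a)-2/a\to1.$$

Thus $|G_0|/n\to1$ in mean and in probability.

Given an estimator, let $Q=\{j\in G:\check f_j\ge\eta\mu\}$. This set depends on the data only. If $W$ is the number of its points that lie in chosen cells, then $E(W\mid y)\ge\tau|Q|$. By (10),

$$\Delta_{KL}(\check f,f)\ge\frac\mu n\Big\{\phi(\eta,1)(|G_0|-|Q|)_++\tfrac12\eta e^aW\Big\}.\tag{11}$$

Eventually $\eta\tau e^a/2\ge1\ge\phi(\eta,1)$, so the Bayes risk is at least $\mu\phi(\eta,1)E|G_0|/n$. This proves the first assertion in Case 2.

Suppose finally that $a\le(s+1)^{-1}\log n$. Then Case 2 applies, and $p/n\le1/(n\rho)\le Ce^{-a}$. Given $y$, the variable $W$ is a sum over blocks of independent terms with values in $[0,p]$. Hence $\operatorname{Var}(W\mid y)\le pE(W\mid y)$, and on $\{|Q|\ge\eta n\}$

$$P\big(W<\tfrac12\tau\eta n\mid y\big)\le\frac{4p}{\tau\eta n}\le\frac C{\tau e^a}\to0.$$

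If $W\ge\tau\eta n/2$, the right-hand side of (11) exceeds $\mu$. If $|Q|<\eta n$ and $|G_0|\ge(1-\eta)n$, it is at least $\mu\phi(\eta,1)(1-2\eta)$, which exceeds $\theta\mu$ for small $\eta$. One of these two situations occurs with probability tending to one, uniformly in $\check f$. $\square$

The minimax theorems now follow.

**Theorem 1.** *Let $0<s\le1$ and assume (2). Then*

$$R_n\sim\psi(r_n(\ell_n)).$$

*In particular, $R_n\to1/e$ if $\varepsilon_n=0$, and*

$$R_n\sim L^{1/(s+1)}\Big(\frac{s+1}{2s^2}\cdot\frac{\log\log(\rho_n/\varepsilon_n)}n\Big)^{s/(s+1)}\qquad\text{if }\ell_n=o(n).$$

*The estimator (6), with $a=\ell_n$ if $\ell_n\le n\Phi(1)$ and with $\lambda=\infty$ otherwise, is asymptotically minimax. For this estimator, the statistic $\hat\Delta^*=n^{-1}\sum_j(y_j-f_j^*)$ satisfies*

$$E\big|\hat\Delta^*-\Delta_{KL}(f^*,f)\big|\le C\Big(\rho_n+\sqrt{\rho_nE\Delta_{KL}(f^*,f)}\Big)=o(R_n),\tag{12}$$

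*uniformly in $f\in\mathcal F(\varepsilon_n)$.*

**Proof.** If $\ell_n\le n\Phi(1)$, Lemma 3(i)–(iii) bounds the maximal risk of $f^*$ by $(1+o(1))\psi(\lambda)+O(\rho)$. By Lemma 2, this is $(1+o(1))\psi(r_n(\ell_n))$. Otherwise $\psi(r_n(\ell_n))=1/e$, while $V=0$, $EU\le3\rho$ and $ED=n^{-1}\sum_jf_je^{-f_j}\le1/e$.

For the lower bound, apply Lemma 4 with $a=\min\{\ell_n,n\Phi(1)\}$. By concavity, $\psi(\mu)\ge\theta\psi(r_n(a))=\theta\psi(r_n(\ell_n))$, and $\theta<1$ is arbitrary. The explicit formula follows from (4).

Since $\sum_jy_j=\sum_j\tilde f_j$, one has $\hat\Delta^*=n^{-1}\sum_j\tilde f_jI_{A_j'}$. By (7) and two applications of the Cauchy–Schwarz inequality,

$$E|\hat\Delta^*-D|\le\frac1n\sum_j\{(\rho f_j+2\rho^2)P(A_j')\}^{1/2}\le(\rho ED+2\rho^2)^{1/2}.$$

This gives (12), because $D\le\Delta_{KL}(f^*,f)$, $E(U+V)=O(\rho)$ and $\rho=o(R_n)$. $\square$

In probability, the effect of decreasing $\varepsilon_n$ stops once $\ell_n$ reaches $(s+1)^{-1}\log n$.

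**Theorem 2.** *Let $0<s\le1$ and assume (2), with $\varepsilon_n=0$ allowed. Put $a_n=\min\{\ell_n,(s+1)^{-1}\log n\}$, so that $r_n(a_n)$ is given by (4), and let $f^*$ be the estimator (6) with $a=a_n$. Then, for every $0<\delta<1$,*

$$\sup_{f\in\mathcal F(\varepsilon_n)}P\big(\Delta_{KL}(f^*,f)>(1+\delta)r_n(a_n)\big)\to0$$

*and*

$$\inf_{\check f}\sup_{f\in\mathcal F(\varepsilon_n)}P\big(\Delta_{KL}(\check f,f)>(1-\delta)r_n(a_n)\big)\to1.$$

**Proof.** By Lemma 2, $\lambda\sim r_n(a_n)$ and $\rho=o(\lambda)$. By Lemma 3(ii)–(iv), $(U+V)/\lambda\to0$ in probability, uniformly in $f$. The first claim then follows from Lemma 3(i) with $\eta<\delta/2$. The second is Lemma 4 with $\theta^2=1-\delta$. $\square$

It remains to see what bandwidth selection can achieve. Let $\mathcal W$ be the set of probability vectors $(w_m)$ that are non-increasing functions of $|m|$, and write $\hat f_j^w=\sum_mw_my_{j+m}$. This covers (1) for all symmetric unimodal kernels $K\ge0$ and all $h$.

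**Theorem 3.** *Let $0<s\le1$, assume (2) and $\Lambda_n=o(n^s)$, and put $\sigma_n=\rho_n\Lambda_n^{1/(s+1)}$. The uniform weights on $|m|\le\lfloor1/\sigma_n\rfloor$ have maximal risk at most $3\sigma_n$ over $\mathcal F(\varepsilon_n)$. Conversely, there are $c>0$ and $f^{(n)}\in\mathcal F(\varepsilon_n)$ such that*

$$P_{f^{(n)}}\Big(\inf_{w\in\mathcal W}\Delta_{KL}(\hat f^w,f^{(n)})\ge c\sigma_n\Big)\to1.$$

**Proof.** Note that $\sigma\to0$, $\rho=o(\sigma)$ and $L(n\sigma)^{-s}=\sigma/\Lambda\le\rho$. For the uniform weights, $\bar f_j=E\hat f_j^w$ satisfies $|\bar f_j-f_j|\le\sigma/\Lambda$, and

$$E\phi(\hat f_j^w,f_j)=E\phi(\hat f_j^w,\bar f_j)+\phi(\bar f_j,f_j).$$

By (3), the first term is at most $\sigma$. One has $\phi(u,v)\le v-u$ for $u\le v$ and $\phi(u,v)\le(u-v)\log(u/v)$ for $u\ge v$. So the second term is at most $(\sigma/\Lambda)\log(1+\rho/\varepsilon)\le2\sigma$.

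For the converse, let $b=\lceil1/\sigma\rceil$ and $M=\lfloor n/(4b)\rfloor$. Both tend to infinity. Cut $B=\{0,\dots,2Mb-1\}$ into $2M$ arcs of $b$ points, let $Z$ be the union of every second arc, and take

$$f^{(n)}(x)=\min\{1/(64b),\ \varepsilon+L\operatorname{dist}(x,Z/n)^s\}.$$

Put $Y=\sum_iy_i$ and $Y_B=\sum_{i\in B}y_i$. At least $cn$ indices lie at distance $n/8$ or more from $Z$, and there $f^{(n)}=1/(64b)$. At least $cn$ indices of $B$ lie at distance $b/4$ or more from $Z$, and there $f^{(n)}\ge c\sigma/\Lambda$. Both $n\sigma$ and $n\sigma/\Lambda=Ln^{1-s}\sigma^{-s}$ tend to infinity. Hence, with a smaller $c$ and with probability tending to one,

$$Y\ge cn\sigma\qquad\text{and}\qquad Y_B\ge cn\sigma/\Lambda.\tag{13}$$

Every $w\in\mathcal W$ is a mixture of uniform distributions on the sets $\{|m|\le t\}$, with integer radii $0\le t\le n/2$.

Suppose first that the radii $t<4b$ carry at least half of the mixture. Let $X$ be the set of indices at distance less than $4b$ from a non-zero count. Then $\sum_{j\in X}\hat f_j^w\ge Y/2$. Also $|X|\le8bY$, so that $\sum_{j\in X}f_j^{(n)}\le Y/8$. The lower bound in (3), with parameter $1$, gives

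$$n\Delta_{KL}(\hat f^w,f^{(n)})\ge Y/2-(e-1)Y/8\ge Y/4.$$

Otherwise the radii $t\ge4b$ carry at least half. For such $t$ and $i\in B$, the set $\{j:|j-i|\le t\}$ has at most $3t$ points. It contains at least $t/2\ge2b$ consecutive points of $B$, and so at least $t/8$ points of $Z$. Consequently, $\sum_{j\in Z}\hat f_j^w\ge Y_B/48$. Since $f^{(n)}_j=\varepsilon$ on $Z$, the lower bound in (3), with parameter $\Lambda$, gives

$$n\Delta_{KL}(\hat f^w,f^{(n)})\ge\Lambda Y_B/48-n\rho.$$

On the event (13), both bounds are at least a constant multiple of $n\sigma$, simultaneously for all $w$. $\square$

Note that, under (2), Theorem 1 shows that some estimator has maximal risk tending to zero if and only if

$$\log\log(1/\varepsilon_n)=o(n).$$

For the estimator (1), with any rule for selecting $K$ and $h$, the corresponding condition is

$$\log(1/\varepsilon_n)=o(n^s).$$

Sufficiency is the first part of Theorem 3. For necessity, suppose that a rule has maximal risk $\delta_n\to0$, while $\Lambda_n\ge cn^s$ along a subsequence. On that subsequence, increase $\varepsilon_n$ until $\sigma_n=(\delta_n+\rho_n)^{1/2}$. Theorem 3 applies to the resulting smaller class and gives $\delta_n\ge c\sigma_n$, a contradiction.

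All functions used in the lower bounds are at most one. The three theorems therefore remain true if an upper bound $f\le M_1$, with $M_1\ge1$, is added to the definition of $\mathcal F(\varepsilon)$.
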